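# A Short Proof of Tesfatsion's Stability Theorem for Criterion Filtering

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Tesfatsion's criterion filter selects policies by maximizing averages of past return functions. Her stability theorem states that the selections approach the set of local maxima of the true criterion function. It assumes finitely many compact metric classes of policies, bounded continuous returns, a continuous prior, and state frequencies that converge in total variation. A short proof is given here, in which two limits are taken in a single inequality. Neither uniform convergence of the estimates nor continuity of the true criterion function is used. The refinements for distinct class maxima and for finite policy sets follow at once.

## 1. INTRODUCTION

In [4] Tesfatsion proposed that an adaptive controller update its criterion function directly, rather than through a distribution on states. Policies are grouped into classes that have the same effect on the state, and each policy is scored on the states observed while its class was in use. The main result [4, Theorem 3.8] concerns finitely many compact metric classes. Under boundedness, continuity, and stable-frequency assumptions, it asserts that the selected policies approach the set of policies which are optimal within their own class.

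The original proof has three stages. Uniform convergence of the estimates is derived from a Jordan decomposition and a weak-convergence theorem. The true criterion function is shown to be continuous. These two facts are then combined along a subsequence. Two refinements [4, Theorems 3.9 and 3.10] are proved by separate arguments.

The first two stages can be omitted. Along a convergent subsequence of selected policies, all the return functions from some period onward are bounded by one function of the state, their supremum. It is enough to average that function. In Sec. 2 the model is set out. In Sec. 3 the theorem and both refinements are proved, with monotone convergence as the only limit theorem quoted.

The ingredients are classical. Upper envelopes were used by Wald [7] to prove consistency of maximum-likelihood estimates; see also [6, Theorem 5.14]. Tail suprema are the usual device for proving Fatou's lemma, and the limit passage below is an instance of that lemma for setwise convergent measures [3, Chapter 11; 1], proved on the spot. The closest approach is that of epi-convergence, applied to estimation by Hess [2] and to setwise convergent distributions by Tian and Royset [5, Proposition 3.6]. For Bernoulli bandits, Zhou, Li, and Wang [8, Appendix A.1] prove that related greedy rules eventually commit to one arm. What is offered here is the reduction of Tesfatsion's three theorems to one inequality, by building the envelope from the policies actually selected. The steps saved relative to the standard methods are listed in Sec. 4.

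## 2. THE CRITERION FILTER

Let $(\Omega,\mathcal S)$ be a measurable space of states, and let the policy set $\Theta$ be partitioned into nonempty *classes* $\Theta_\alpha$, $\alpha\in A^*$. Policy $\theta$ earns the real return $W(\omega,\theta)$ in state $\omega$. Each section $W(\cdot,\theta)$ is bounded and measurable, as is presupposed by the definition of the true criterion function in [4]. A prior criterion function $\hat W_1:\Theta\to R$ is given.

PROCEDURE 2.1 ([4, Procedure 3.4]). In each period $n\ge1$ the following steps are taken.

*Filter:* Put $I_n(\alpha)=\{j<n:\theta_j\in\Theta_\alpha\}$ and $k_n(\alpha)=\operatorname{card}I_n(\alpha)$, and form

$$\hat W_n(\theta)=\frac{\hat W_1(\theta)+\sum_{j\in I_n(\alpha)}W(\omega_j,\theta)}{1+k_n(\alpha)},\qquad \theta\in\Theta_\alpha,\quad\alpha\in A^*.$$

*Control:* Choose any maximizer $\theta_n$ of $\hat W_n$ over $\Theta$, and then record the state $\omega_n$.

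An infinite sequence $(\theta_n,\omega_n)_{n\ge1}$ obtained in this way will be called a *run*. A class, or its index $\alpha$, is *recurrent* in the run if $k_n(\alpha)\to\infty$.

A probability measure $\sigma_\alpha$ on $\mathcal S$ is attached to each class. Two stable-frequency properties of a run are distinguished.

(C) For every recurrent $\alpha$ and every $S\in\mathcal S$,

$$\nu_{n,\alpha}(S)\equiv\frac1{k_n(\alpha)}\sum_{j\in I_n(\alpha)}1_S(\omega_j)\longrightarrow\sigma_\alpha(S).$$

(CV) For every recurrent $\alpha$, the total variation norm $\|\nu_{n,\alpha}-\sigma_\alpha\|$ tends to zero.

Plainly (CV) implies (C). The conditions of the same names in [4] require these properties almost surely. A statement proved for every run satisfying (C) therefore holds almost surely under either condition.

The *true criterion function* is

$$W_\infty(\theta)=\int_\Omega W(\omega,\theta)\,\sigma_\alpha(d\omega),\qquad\theta\in\Theta_\alpha.$$

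Let $\mathcal P(\alpha)$ be the set of maximizers of $W_\infty$ over $\Theta_\alpha$. The points of $M=\bigcup_\alpha\mathcal P(\alpha)$ are the *local maxima*, in the terminology of [4].

## 3. STABILITY

Condition (C) is first restated for functions.

LEMMA 3.1. *In a run satisfying* (C), *for every recurrent* $\alpha$, *real* $c$, *and bounded measurable* $f$,

$$\frac{c+\sum_{j\in I_n(\alpha)}f(\omega_j)}{1+k_n(\alpha)}\longrightarrow\int f\,d\sigma_\alpha .$$

PROOF. For simple $f$ this follows from (C) by linearity, since $k_n(\alpha)\to\infty$. Any bounded measurable $f$ is uniformly within $\varepsilon$ of a simple function, and the replacement changes each side by at most $\varepsilon$. ■

For a given run, let $\Theta^r$ be the union of the recurrent classes, and let $M^r$ be the set of maximizers of $W_\infty$ over $\Theta^r$. A point of $M^r$ is in particular optimal in its own class, so $M^r\subseteq M$.

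THEOREM 3.2. *Assume:*

1. $(\Theta,d)$ *is a metric space,* $A^*$ *is finite, and every class is compact.*
2. $W$ *is bounded, and every section* $W(\omega,\cdot)$ *is upper semicontinuous.*

*Then in any run satisfying* (C), *all cluster points of* $(\theta_n)$ *lie in* $M^r$, *and*

$$d(\theta_n,M)\le d(\theta_n,M^r)\longrightarrow0 .$$

PROOF. Let $\theta'$ be a cluster point. Since $A^*$ is finite, $\theta_n\to\theta'$ along an infinite set $N$ of periods in which the same class $\Theta_\alpha$ is selected. This class is recurrent and, being closed, contains $\theta'$. Define

$$g_m(\omega)=\sup_{n\in N,\ n\ge m}W(\omega,\theta_n).$$

These functions are uniformly bounded, and they are measurable because the suprema are countable.

Fix $\theta\in\Theta^r$. Since $\theta_n$ maximizes $\hat W_n$ and $\theta_1$ maximizes $\hat W_1$,

$$\hat W_n(\theta)\le\hat W_n(\theta_n)\le\frac{\hat W_1(\theta_1)+\sum_{j\in I_n(\alpha)}g_m(\omega_j)}{1+k_n(\alpha)},\qquad n\in N,\quad n\ge m.\tag{3.1}$$

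Let $n\to\infty$ in $N$. Lemma 3.1, applied to both ends, gives

$$W_\infty(\theta)\le\int g_m\,d\sigma_\alpha .$$

Now let $m\to\infty$. For each $\omega$, $g_m(\omega)$ decreases to $\limsup_{n\in N}W(\omega,\theta_n)\le W(\omega,\theta')$. Monotone convergence gives $W_\infty(\theta)\le W_\infty(\theta')$. Hence $\theta'\in M^r$.

Finally, $\Theta$ is compact, so every subsequence of $(\theta_n)$ has a further subsequence converging to a point of $M^r$. Thus $d(\theta_n,M^r)\to0$. ■

Since (3.1) compares policies from different classes, the refinements need no further limit argument.

COROLLARY 3.3. *Under the hypotheses of Theorem* 3.2, *the following hold in any run satisfying* (C).

(i) *If the numbers* $\sup_{\Theta_\alpha}W_\infty$, $\alpha\in A^*$, *are distinct, then there is an* $\alpha^*$ *such that* $\theta_n\in\Theta_{\alpha^*}$ *for all large* $n$ *and* $d(\theta_n,\mathcal P(\alpha^*))\to0$.

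(ii) *If* $\Theta$ *is finite, then* $\theta_n\in M$ *for all large* $n$. *If the hypothesis of* (i) *also holds, then* $\theta_n\in\mathcal P(\alpha^*)$ *for all large* $n$.

PROOF. Each recurrent class is compact and so contains a cluster point, which lies in $M^r$. Hence $W_\infty$ has the same maximum on all recurrent classes. In case (i) there is therefore exactly one recurrent index $\alpha^*$, and $M^r=\mathcal P(\alpha^*)$. The finitely many other classes are each selected finitely often. In case (ii), $d(\theta_n,M^r)\to0$ forces $\theta_n\in M^r$ for all large $n$. ■

These statements contain the policy-convergence theorems of [4] at full strength.

- The hypotheses of [4, Theorem 3.8] include (CV), condition 1, continuity of each $W(\omega,\cdot)$, and boundedness of $W$ on each of the finitely many sets $\Omega\times\Theta_\alpha$. Theorem 3.2 thus applies and gives $d(\theta_n,M)\to0$ almost surely.
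- [4, Theorem 3.9] adds the hypothesis of distinct class maxima, and follows from Corollary 3.3(i).
- [4, Theorem 3.10] assumes (C), finite $\Theta$, and bounded sections $W(\cdot,\theta)$. With the discrete metric on $\Theta$, conditions 1 and 2 hold, and Corollary 3.3(ii) gives both conclusions.

ILLUSTRATION 3.4 (Posted price). Uniform convergence and continuity of $W_\infty$ are not implicit in the proof, for both can fail under its hypotheses. Take one class $\Theta=[0,1]$, one state $\omega=\frac12$, and the return $W(\omega,\theta)=\theta\,1_{\{\theta\le\omega\}}$. Let $\hat W_1(\theta)=-1/\theta$ on $(0,\frac12)$ and $\hat W_1(\theta)=0$ elsewhere. The choices $\theta_n=\frac12$ form a run to which Theorem 3.2 applies. Yet $W_\infty$ is discontinuous at its maximizer, and $\sup_\Theta|\hat W_n-W_\infty|=\infty$ for every $n$.

REMARK. The functions $g_m$ depend on the run. This is legitimate because the frequency conditions in [4] have a single exceptional null set for all $S\in\mathcal S$. That requirement is strong. If points of $\Omega$ are measurable, (C) applied to the countable set of observed states shows that $\sigma_\alpha$ is discrete for recurrent $\alpha$, and Scheffé's lemma then yields (CV). No gain in scope is therefore claimed from using (C) in place of (CV).

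REMARK. The consistency theorems of [4] are also easily recovered. Pointwise consistency [4, Theorem 3.6] is Lemma 3.1 with $c=\hat W_1(\theta)$ and $f=W(\cdot,\theta)$. The hypotheses of [4, Theorem 3.7] provide a common bound $K$ for $|\hat W_1|$ on $\Theta_\alpha$ and $|W|$ on $\Omega\times\Theta_\alpha$. For $\theta\in\Theta_\alpha$ and $k=k_n(\alpha)\ge1$,

$$\hat W_n(\theta)-W_\infty(\theta)=\frac{\hat W_1(\theta)-W_\infty(\theta)}{1+k}+\frac{k}{1+k}\int W(\cdot,\theta)\,d(\nu_{n,\alpha}-\sigma_\alpha).$$

The absolute value is at most $2K/(1+k)+K\|\nu_{n,\alpha}-\sigma_\alpha\|$, which gives uniform convergence on recurrent classes under (CV). This estimate was not used above.

## 4. CONCLUSION

Tesfatsion's stability theorem and its two refinements have been derived from the single inequality (3.1). Each standard method involves steps that are absent here.

- The uniform method of [4], which in textbook form is [6, Theorem 5.7], needs a uniform estimate and a continuity or separation property of $W_\infty$ before the selected policies can be treated. This remains so when the uniform estimate is shortened as in the last remark.
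- Wald's method needs a neighborhood envelope at each nonoptimal policy, measurability of these suprema over possibly uncountable sets, and a finite subcover. Here one countable tail supremum serves, and there is no covering.
- The epi-convergence method combines a general Fatou lemma or strong law for integrands with a theorem on convergence of optimizers. Here both are replaced by the two limits in (3.1).

The shorter proof also asks less of the model. With finitely many compact metric classes and stable frequencies, the bounded returns need only be upper semicontinuous in the policy. The prior may be any real function, provided that the maxima called for by the procedure are attained.
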